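# A Universal Joint Mechanism for Product Tasks Under Approximate Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to solve $k$ private tasks at once. Each task is finite and has its own dataset and a loss of sensitivity 1. One user may affect all $k$ datasets, and records are not linked across datasets. Joint exponential mechanisms handle some such problems by drawing one utility level and then sampling the coordinates. We show that a weighted version of this design is universal. Let $\varepsilon\le1$ and $\delta\le(\varepsilon/k)^C$ for a large constant $C$, and suppose some $(\varepsilon,\delta)$-DP mechanism has maximum error at most $\alpha$ with probability $1/2$ on every input. Then there is an $(O(\varepsilon),\delta^{\Omega(1)})$-DP mechanism that draws one level, answers the tasks independently given that level, and always has error at most $\alpha+O(\log(1/\delta)/\varepsilon)$. Its weights come from one convex program per task, and the sum of the resulting costs characterizes joint solvability up to the same slack. With this slack in $\delta$ and in error, fully independent mechanisms lose a factor of $\Theta(\log\min\{k,\log(1/\delta)\})$ in $\varepsilon$ in the worst case.

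## 1 Introduction

Many private analyses consist of $k$ smaller tasks, such as releasing $k$ counts, estimating the medians of $k$ attributes, or choosing the most popular item in each of $k$ categories. When one user can affect every task, the standard way to obtain differential privacy (DP) [DMNS06] is composition. It divides the privacy budget and runs a separate mechanism for each task.

The alternative is a joint mechanism. Gillenwater, Joseph, Muñoz Medina, and Ribero [GJMR22] give one for top-$k$ selection and find empirically that it often beats composition. Their sampler counts the outputs at each utility level with a product formula, draws one level, and then fills in the coordinates. The $\ell_\infty$ mechanism for counts [SU16] has the same outline.

These examples leave open how general the design is. An optimal joint mechanism solves a linear program whose size is exponential in $k$, and it could correlate its answers in complicated ways. We ask whether more than one shared random level is ever needed.

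### 1.1 Our Contributions

For products of tasks under approximate DP, one level is enough.

**Theorem 1.1** (Informal version of Theorem 3.2). *Consider any $k$ finite tasks with losses of sensitivity 1. Let $\varepsilon\le1$ and $0<\delta\le(\varepsilon/k)^C$. Suppose their product has an $(\varepsilon,\delta)$-DP mechanism with error at most $\alpha$ with probability $1/2$ on every input. Then it has an $(O(\varepsilon),\delta^{\Omega(1)})$-DP mechanism that draws one level, answers the tasks independently given that level, and always has error at most $\alpha+O(\log(1/\delta)/\varepsilon)$.*

The constants do not depend on $k$ or on the tasks. The proof assigns each task a *cost* $\beta$, defined by a convex program that involves that task alone. Up to the slack in Theorem 1.1, a collection of tasks is jointly solvable exactly when its costs sum to at most a fixed budget.

The same costs determine how much a joint mechanism can gain over composition.

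**Theorem 1.2** (Informal version of Theorems 4.1 and 4.3). *Under the assumptions of Theorem 1.1, and with the same slack in $\delta$ and in error, independent mechanisms suffice if $\varepsilon$ is multiplied by $O(\log\min\{k,\log(1/\delta)\})$. For some tasks this factor is necessary.*

The results have four limits.

- The mechanism receives $k$ separate datasets and is not told which records belong to the same user.
- The tasks must form a product. Top-1 in each of $k$ categories does, but ordered top-$k$ does not.
- The convex program lists every dataset of its task, so it need not be small.
- The constants are large, and we make no claim about practical performance.

### 1.2 Related Work

Joint instances of the exponential mechanism [MT07] are known for counts [SU16], quantiles [GJK21], and top-$k$ [GJMR22, WZ24]. Our sampler follows the outline of [SU16, GJMR22], with data-dependent weights in place of uniform ones. Nested families of outputs indexed by distance also underlie the inverse sensitivity mechanism [AD20].

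The closest optimality results concern $k$ numerical queries. Steinke and Ullman [SU16] prove an $\Omega(\sqrt{k\log(1/\delta)}/\varepsilon)$ lower bound. Ghazi, Kumar, and Manurangsi [GKM21] match it in $\ell_\infty$ error using repeated sparse vector corrections. Dagan and Kur [DK22] match it for most $\delta$ using independent bounded noise, and show that such noise, if unimodal, is suboptimal for very small $\delta$. The rapidly decaying weights in our Appendix B are inspired by their construction.

Composition theorems [DRV10, KOV15] bound the privacy of given mechanisms. They do not say whether a different mechanism could solve the same tasks more cheaply. Bun, Nissim, and Stemmer [BNS16] study that direct-sum question for private learning, and Bun, Ullman, and Vadhan [BUV14] combine lower bounds for families of counting queries. Both work with linked records, a model we do not cover.

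We use moment accounting as in Rényi and concentrated DP [Mir17, BS16]. Taking products of dual solutions is a standard method for direct product theorems (see, e.g., [LSS08]). The obstacle here is the parameter $\delta$, which we handle with a scheduling argument. That argument borrows random delays from packet routing [LMR94]. It also borrows from kinetically constrained models [FA84] the idea of letting a coordinate move according to the other coordinates only.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$. Vectors indexed by outputs are nonnegative, and $|P|$ is the sum of the entries of $P$. For a measure $\mathbb W$, we write $\mathbb W[\xi;E]$ for the integral of $\xi$ over the event $E$. Define
$$\mathsf D_\eta(P,Q)=\sum_o\big(P(o)-e^\eta Q(o)\big)_+,\qquad \mathsf M_\lambda(P,Q)=\sum_oP(o)^{\lambda+1}Q(o)^{-\lambda},$$
where terms with $P(o)=0$ vanish. Both functions are convex and homogeneous in $(P,Q)$, and hence subadditive.

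**Definition 2.1.** A *task* consists of a finite set $X$ of datasets, a reflexive and symmetric neighbor relation $\sim$, a finite output set $O$, and a loss $\ell:X\times O\to\mathbb R$ with $|\ell(x,o)-\ell(y,o)|\le1$ whenever $x\sim y$. The *error* of $o$ on $x$ is $\ell(x,o)$.

**Definition 2.2.** The *product* of tasks $T_1,\dots,T_k$ has datasets $\prod_iX_i$, outputs $\prod_iO_i$, and loss $\max_i\ell_i(x_i,o_i)$. Two inputs are neighbors if $x_i\sim y_i$ for every $i$.

This is the neighbor relation of $k$-fold composition [DRV10]. It also arises when a mechanism sees only a vector of counts and a user may change every count by one. Tasks can be given different error targets by adding constants to their losses.

**Definition 2.3.** A mechanism $M$ maps datasets to distributions on outputs. It is *$(\varepsilon,\delta)$-DP* if $\mathsf D_\varepsilon(M(y),M(x))\le\delta$ whenever $y\sim x$.

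We need one standard fact about moments.

**Lemma 2.4.** *For $i\in[k]$, let $|P_i|\le1$, $P_i'\le P_i$, and $|P_i-P_i'|\le\gamma$. Then, for $\lambda,\eta>0$,*
$$\mathsf D_\eta\Big(\bigotimes_iP_i,\bigotimes_iQ_i\Big)\le k\gamma+e^{-\lambda\eta}\prod_i\mathsf M_\lambda(P_i',Q_i).$$

*Proof.* Replacing each $P_i$ by $P_i'$ removes mass at most $k\gamma$ from the product. Since $\mathsf M_\lambda$ is multiplicative,  Markov's inequality bounds the remaining mass on outputs whose ratio exceeds $e^\eta$ by the second term. ∎

## 3 A Joint Mechanism for Any Product Task

Fix an error target $\alpha$, and call $o$ *valid* for $x$ if $\ell(x,o)\le\alpha$. Let $C$ be a sufficiently large absolute constant. We assume throughout that
$$k\ge2,\quad 0<\varepsilon\le1,\quad 0<\gamma\le(\varepsilon/k)^C,\quad \Lambda=\ln(1/\gamma),\quad r=\Big\lceil\frac{\Lambda}{4000\,\varepsilon}\Big\rceil. \tag{1}$$
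Increasing $C$ makes $\Lambda$ as large, and $\ln(rk)/\Lambda$ as small, as we like. We use this to absorb constants and polynomials in $r$ and $k$ into small powers of $\gamma$.

**Definition 3.1.** A *tower* for a task assigns vectors $F_0(x),\dots,F_r(x)$ on $O$ to each dataset $x$, subject to two conditions.

1. $|F_t(x)|\le1$, and $F_t(x)$ is supported on outputs with error at most $\alpha+t$.
2. For each $t\in[r]$ and $y\sim x$, some $P\le F_{t-1}(y)$ satisfies $|F_{t-1}(y)-P|\le\gamma$ and $\mathsf M_r(P,F_t(x))\le1+\gamma$.

The *value* of the tower is $\min_x|F_0(x)|$. The *cost* $\beta(T)$ of the task is the least value of $\ln(1/\text{value})$ over its towers.

Maximizing the value is a convex program over a compact set, so an optimal tower exists.

**Discussion of $\beta$.** Suppose every dataset has at least $N_0$ valid outputs and at most $N_r$ outputs with error at most $\alpha+r$. Then $F_t(x,o)=\mathbf 1[\ell(x,o)\le\alpha+t]/N_r$ is a tower, so $\beta\le\ln(N_r/N_0)$. With these towers, the algorithm below is a truncated exponential mechanism for the maximum loss. General towers allow two refinements: the weights may be nonuniform, and consecutive levels need only be nested in the sense of a moment bound.

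> **Algorithm 1: TowerJoint**
>
> **Input:** Datasets $x_1,\dots,x_k$, an optimal tower $(F_{i,t})_t$ for each task, and $\eta=\Lambda/r$.
>
> 1. For $t=0,\dots,r$, **compute the mass** $m(t)=\prod_i|F_{i,t}(x_i)|$.
> 2. **Sample a level** $t$ with probability proportional to $m(t)e^{-\eta t}$.
> 3. Independently for each $i$, **sample an output** $o_i$ with probability proportional to $F_{i,t}(x_i,o_i)$.
>
> **Output:** $(o_1,\dots,o_k)$.

Given the towers, this takes $O(r\sum_i|O_i|)$ arithmetic operations.

**Theorem 3.2.** *Assume (1), and let $T_1,\dots,T_k$ be any tasks.*

1. *Suppose their product has an $(\varepsilon,\gamma^C)$-DP mechanism whose output is valid with probability at least $\gamma^{1/100}$ on every input. Then $\sum_i\beta(T_i)\le\Lambda/2$.*
2. *Suppose $\sum_i\beta(T_i)\le\Lambda/2$. Then TowerJoint is $(20000\,\varepsilon,\gamma^{1/4})$-DP and always has error at most $\alpha+r$.*

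Theorem 1.1 follows by taking $\gamma=\delta^{1/C}$. Section 3.1 proves part 2. The proof of part 1 has three steps:

1. Turn the cost of each task into a family of closed walks through its datasets (Section 3.2).
2. Schedule the $k$ walks together without relying on events rare enough for $\delta$ to hide (Section 3.3).
3. Apply privacy along the resulting route (Section 3.4).

### 3.1 Privacy and Utility of TowerJoint

*Proof of Theorem 3.2, part 2.* Let $F_t(x)=\bigotimes_iF_{i,t}(x_i)$ and $G(x)=\sum_te^{-\eta t}F_t(x)$. The output distribution is $G(x)/|G(x)|$, and $|G(x)|\ge|F_0(x)|\ge\sqrt\gamma$. The error bound follows from the supports of the towers.

Fix $y\sim x$. Since $e^{-\eta r}=\gamma$, Lemma 2.4 gives
$$\mathsf D_\eta(F_{t-1}(y),F_t(x))\le k\gamma+\gamma(1+\gamma)^k\le(k+3)\gamma.$$
Pair level $t-1$ of $G(y)$ with level $t$ of $G(x)$. The unpaired level $r$ of $G(y)$ has mass at most $\gamma$, so
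$$\mathsf D_{2\eta}(G(y),G(x))\le5rk\gamma\le\gamma^{1/4}\min\{|G(x)|,|G(y)|\}.$$
Exchanging $x$ and $y$ gives $|G(x)|\le(e^{2\eta}+\gamma^{1/4})|G(y)|\le e^{3\eta}|G(y)|$, because $\gamma^{1/4}\le\varepsilon\le\eta$. Normalizing therefore yields $(5\eta,\gamma^{1/4})$-DP, and $\eta\le4000\,\varepsilon$. ∎

### 3.2 From Costs to Closed Walks

Set $n=4r$ and $L=6\Lambda$. The walks in the next lemma depend on an output $o$. The *load* $z(t)$ bounds the logarithm of the density of step $t$ relative to a distribution that does not depend on $o$.

**Lemma 3.3.** *Let $T$ be a task in which every dataset has a valid output. There are a distribution $b$ on $X$ and distributions $\pi_1,\dots,\pi_n$ on pairs of neighbors with the following property. For each $o$, there is a finitely supported measure $\mathbb W_o$ on closed walks $x_0\sim x_1\sim\dots\sim x_n=x_0$ carrying loads $z(1),\dots,z(n)$, such that:*

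1. *$\mathbb W_o[x_0=y]=b(y)\,\mathbf 1[o\text{ is valid for }y]$.*
2. *$\mathbb W_o\big[e^{-z(t)};\,(x_{t-1},x_t)=(y,x)\big]\le\pi_t(y,x)$ for all $t,y,x$.*
3. *Every walk has $|z(t)|\le L$, $z(t)=z(n+1-t)$, and $\frac1n\sum_tz(t)\le-\beta(T)$.*

*Proof.* Put $A=12r/\gamma\le e^{2\Lambda}$ and $\lambda_t=2r-t$. Consider families $F=(F_0,\dots,F_r)$ in which each $F_0(x)$ is a distribution on valid outputs and the other vectors are arbitrary. Define
$$c_t=\max_{y\sim x}\sum_o\max_{1/A\le q\le A}\Big(qF_{t-1}(y,o)-q^{1+1/\lambda_t}F_t(x,o)\Big),\qquad B=\inf_F\Big(\max_x|F_r(x)|+\sum_{t=1}^rc_t\Big).$$
Taking $y=x$ and $q=1$ shows that
$$c_t\ge|F_{t-1}(x)|-|F_t(x)|, \tag{2}$$
so $B\ge1$. Taking $F_1=\dots=F_r=0$ shows that $B\le A$.

**The primal program gives a tower.** We claim that $\beta(T)\le\ln B$. Fix $B'>B$ and a family $F$ with objective below $B'$. Let $U_t=B'-\sum_{s\le t}c_s$. Backward induction using (2) gives $U_t>|F_t(x)|$ for all $t$ and $x$.

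Fix $t$ and $y\sim x$, and write $P=F_{t-1}(y)$, $Q=F_t(x)$, and $\lambda=\lambda_t$. Without the constraint on $q$, the term for output $o$ is maximized at
$$q^*(o)=\Big(\frac{\lambda P(o)}{(\lambda+1)Q(o)}\Big)^\lambda,$$
where it equals $q^*P/(\lambda+1)$. Set $q^*=0$ when $P(o)=0$.

Call $o$ *high* if $q^*>A$. Choosing $q=A$ then gives at least $AP/(\lambda+1)$. If $q^*<1/A$, choosing $q=1/A$ gives at least $-Q/A\ge q^*P/(\lambda+1)-(P+Q)/A$. Summing over outputs,
$$\frac{A}{\lambda+1}\sum_{o\text{ high}}P(o)+\frac1{\lambda+1}\sum_{o\text{ not high}}q^*(o)P(o)\le\Big(1+\frac1A\Big)U_{t-1}-\Big(1-\frac1A\Big)U_t. \tag{3}$$
So the high outputs have mass at most $4r/A\le\gamma$ under $P/U_{t-1}$.

The same maximization, compared with $q=1$, shows that positive scalars satisfy
$$u-v\le\tfrac1{\lambda+1}\big(\tfrac\lambda{\lambda+1}\big)^\lambda u^{\lambda+1}v^{-\lambda}.$$
Apply this to the right side of (3). If $P'$ is $P$ with the high outputs removed, we obtain
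$$\mathsf M_\lambda(P'/U_{t-1},\,Q/U_t)\le(1+1/A)^{2r}(1-1/A)^{-2r}\le e^{6r/A}\le1+\gamma.$$
Since $\lambda\ge r$ and $|P'|\le U_{t-1}$, Hölder's inequality gives the same bound for $\mathsf M_r$.

Now delete from $F_t(x)/U_t$ the outputs with error above $\alpha+t$. The loss has sensitivity 1, so an output kept at level $t-1$ for $y$ is kept at level $t$ for $x$. The result is a tower of value $1/B'$, which proves the claim.

**The dual program gives a flow.** The objective defining $B$ is the maximum of
$$\sum_{x,o}\nu(x)F_r(x,o)+\sum_{t=1}^r\sum_{y\sim x}\sum_o\varphi_t(y,x,o)\Big(F_{t-1}(y,o)-q_t(y,x,o)^{1/\lambda_t}F_t(x,o)\Big).$$
The maximum is over distributions $\nu$ on $X$, distributions $\pi_t$ on pairs of neighbors, and flows $\varphi_t=q_t\pi_t$ with $q_t\in[1/A,A]$.

This expression is affine in $F$. It is concave and continuous in $(\nu,\pi,\varphi)$, which ranges over a compact convex set. By the minimax theorem [Sio58], some $(\nu,\pi,\varphi)$ makes its infimum over $F$ equal to $B$. Write
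$$\mathrm{out}_{t-1}(y,o)=\sum_x\varphi_t(y,x,o),\qquad \mathrm{in}_t(x,o)=\sum_y\varphi_t(y,x,o)\,q_t(y,x,o)^{1/\lambda_t}.$$
Because the infimum is finite, $\mathrm{in}_t\le\mathrm{out}_t$ for $1\le t<r$ and $\mathrm{in}_r(x,o)\le\nu(x)$. Moreover,
$$b(y)=B^{-1}\min_{o\text{ valid for }y}\mathrm{out}_0(y,o)$$
is a distribution.

**The flow gives walks.** Start $\mathbb W_o$ as in property 1. At step $t\le r$, move from $y$ to $x$ with probability $\varphi_t(y,x,o)/\mathrm{out}_{t-1}(y,o)$. Writing $q_t$ for its value on the step taken, set
$$u_0=\ln B,\qquad u_t=u_{t-1}+\frac{\ln q_t}{\lambda_t},\qquad z(t)=\ln q_t-u_{t-1}.$$
By induction, $\mathbb W_o[e^{u_{t-1}};x_{t-1}=y]\le\mathrm{out}_{t-1}(y,o)$ and $\mathbb W_o[e^{u_t};x_t=x]\le\mathrm{in}_t(x,o)$. In particular, the walk never gets stuck. Multiplying the first inequality by the transition probability and dividing by $q_t$ gives property 2 for $t\le r$.

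Let the walk then wait at $x_r$ for $2r$ steps, each with load $-u_r$. For these steps, let $\pi_t$ be $\nu$ on the diagonal. Finally, let it retrace its first $r$ steps with the same loads and the reversed distributions. Property 2 continues to hold.

We have $|u_t|\le2\ln A$, so $|z(t)|\le3\ln A\le L$. Also $\lambda_tu_t=\lambda_{t-1}u_{t-1}+z(t)$. This telescopes to $\sum_{t\le r}z(t)-ru_r=-2r\ln B$, so the average load is $-\ln B\le-\beta(T)$. ∎

### 3.3 Routing the Walks

Suppose we run one walk for each task. A very negative total load certifies that the mechanism puts little mass on the current datasets and output. Privacy says that this mass cannot fall quickly, which would give a contradiction.

The difficulty is that a step with total load $z$ multiplies the effect of $\delta$ by $e^z$. If all walks advance together, the total load may be as large as $kL$. We need to keep it at $O(L)$ while taking only $O(n)$ steps. The schedule must also reveal little about the walks, since its own density multiplies $\delta$ too.

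A *move* $\sigma$ gives each walker $i\in[k]$ a symbol, either "home" or a pair $(t_i,j_i)\in[n]\times\{0,1\}$. Its *upper end* in $\mathbb Z_n^k$ has coordinates $t_i$, and its *lower end* has coordinates $t_i-j_i$. Walkers at home have coordinate $0$ at both ends. Given loads $z_i$, let $z(\sigma)=\sum z_i(t_i)$, summed over the walkers not at home.

Let $N=32n$. A *route* consists of positions $p^0,\dots,p^N$ and moves $\sigma^0,\dots,\sigma^N$ such that:

- $p^0$ is the upper end of $\sigma^0$, and $p^N=0$;
- for $l\ge1$, the positions $p^{l-1}$ and $p^l$ are the two ends of $\sigma^l$, in either order.

**Lemma 3.4.** *There is an absolute constant $K$ such that, for all $k,n\ge2$, some measure $\mu$ on moves has $|\mu|\le Knk^3$ and the following property.*

*Let $L\ge\ln(kn)$, and let $z_1,\dots,z_k:[n]\to[-L,L]$ satisfy $z_i(t)=z_i(n+1-t)$. Suppose their averages are nonpositive and sum to at most $-L/12$. Then some measure $\mathcal R$ on routes has total mass at least $1/K$ and satisfies, for every move $\sigma$ and every $l\in[N]$,*
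$$\mathcal R[\sigma^0=\sigma]\le e^{-L/48}e^{-z(\sigma)}\mu(\sigma),\qquad \mathcal R[\sigma^l=\sigma]\le e^{KL}e^{-z(\sigma)}\mu(\sigma).$$

The proof is in Appendix A. Its main idea is to let a walker advance whenever the *other* walkers carry little load. This rule caps the load and exactly preserves the uniform distribution on positions.

### 3.4 Overall Argument

*Proof of Theorem 3.2, part 1.* Suppose that $\sum_i\beta(T_i)>\Lambda/2=L/12$. Let $f(x,o)$ be the probability that the mechanism outputs $o$ on $x$. Every input has a valid output, so Lemma 3.3 applies to each task. Let $\mathbb W_o=\bigotimes_i\mathbb W_{o_i}$. A tuple of walks maps each position $p\in\mathbb Z_n^k$ to an input $x(p)$.

Fix a move $\sigma$, and let $x^-$ and $x^+$ be the inputs at its lower and upper ends. By properties 1 and 2 of Lemma 3.3, the law of $(x^-,x^+)$ under $e^{-z(\sigma)}\mathbb W_o$ is dominated by a distribution on pairs of neighbors that does not depend on $o$. Hence
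$$\sum_o\mathbb W_o\big[e^{-z(\sigma)}f(x^+,o)\big]\le1,\qquad \sum_o\mathbb W_o\Big[e^{-z(\sigma)}\big(f(x^\pm,o)-e^\varepsilon f(x^\mp,o)\big)_+\Big]\le\gamma^C. \tag{4}$$

Along any route, telescoping gives
$$f(x(0),o)\le e^{\varepsilon N}\Big(f(x(p^0),o)+\sum_{l=1}^N\big(f(x(p^l),o)-e^\varepsilon f(x(p^{l-1}),o)\big)_+\Big).$$
For each tuple of walks, integrate this against the measure $\mathcal R$ that Lemma 3.4 provides for its loads. Then integrate against $\mathbb W_o$ and sum over $o$. By property 1 and the accuracy assumption, the left side is at least $\gamma^{1/100}/K$. Because $\mu$ does not depend on the loads, (4) bounds the right side:
$$\gamma^{1/100}/K\le e^{\varepsilon N}\cdot Knk^3\big(\gamma^{1/8}+2N\gamma^{C-6K}\big).$$
Here $\varepsilon N=128\varepsilon r\le0.032\Lambda+128$. For large $C$, the right side is at most $\gamma^{1/20}$, which is smaller than the left side. This is a contradiction. ∎

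## 4 Comparison with Composition

### 4.1 Independent Mechanisms

We can also give each task its own level. The resulting mechanisms are independent.

**Theorem 4.1.** *Assume (1) and $\sum_i\beta(T_i)\le\Lambda/2$. There are mechanisms $M_i$, each depending only on $T_i$ and $(k,\varepsilon,\gamma,\alpha)$, with the following properties.*

1. *Each $M_i$ always has error at most $\alpha+r$.*
2. *Running them independently is $\big(O(\varepsilon\log\min\{k,\Lambda\}),\gamma^{1/7}\big)$-DP.*
3. *If $\beta(T_i)\le1$, the distributions of $M_i$ on neighbors are within total variation distance $O\big(\sqrt{\beta(T_i)+r\gamma}/r\big)$.*

The proof is in Appendix B. For $k$ copies of one task, part 1 of Theorem 3.2 gives $\beta\le\Lambda/(2k)$. Property 3 then yields a general source of lower bounds.

**Corollary 4.2.** *Suppose $k\ge\Lambda$ copies of a task satisfy the hypothesis of Theorem 3.2, part 1. Then one copy has a mechanism whose error is always at most $\alpha+r$ and whose distributions on neighbors are within total variation distance $O(\varepsilon/\sqrt{k\Lambda})$.*

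For example, consider a count with a large enough range. A mechanism that moves by at most $\tau$ in total variation per user needs error $\Omega(1/\tau)$. For $k$ above a constant multiple of $\log(1/\delta)$, the corollary therefore recovers the tight bound $\Omega(\sqrt{k\log(1/\delta)}/\varepsilon)$ of [SU16] in our model.

Theorem 4.1 also covers users with bounded contributions, a case that [GJMR22] raise for top-$k$. Suppose there are $d\ge k$ tasks, each user affects at most $k$ of them, and some mechanism has the guarantees in part 1 of Theorem 3.2. Fixing the other datasets shows that every $k$ of the costs sum to at most $\Lambda/2$. Running all $d$ mechanisms $M_i$ then has properties 1 and 2, with no dependence on $d$.

### 4.2 A Matching Separation

The logarithmic factor cannot be removed, even for top-1 selection on simple datasets.

**Theorem 4.3.** *For each $\kappa\in(0,1)$ there is a constant $C_\kappa$ such that the following holds. For $k\ge2$, $\varepsilon\le1$, and $0<\delta\le(\varepsilon/2)^{C_\kappa}$, there are $k$ tasks with two properties.*

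1. *Their product has an $(\varepsilon,\delta)$-DP mechanism with error $O(\ln(1/\delta)/\varepsilon)$ with probability at least $1/2$ on every input. The implied constant is absolute.*
2. *Suppose independent mechanisms each have error at most $\ln(1/\delta)/(\kappa\varepsilon)$ with probability at least $1/2$ on every input, and are jointly $(\varepsilon',\delta^\kappa)$-DP. Then $\varepsilon'=\Omega_\kappa\big(\varepsilon\log\min\{k,\ln(1/\delta)\}\big)$.*

The proof is in Appendix C.

## 5 Conclusion

For finite product tasks with losses of sensitivity 1, $\varepsilon\le1$, and polynomially small $\delta$, one shared level captures the power of arbitrary joint mechanisms. This holds up to constant factors in $\varepsilon$ and $\log(1/\delta)$ and additive error $O(\log(1/\delta)/\varepsilon)$. In the worst case, that level is worth a factor of $\Theta(\log\min\{k,\log(1/\delta)\})$ in $\varepsilon$. We do not know whether a similar characterization holds under pure DP, or for mechanisms that can link a user's records across tasks.

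## References

- [AD20] H. Asi and J. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. NeurIPS 2020.
- [BNS16] M. Bun, K. Nissim, and U. Stemmer. Simultaneous private learning of multiple concepts. ITCS 2016.
- [BS16] M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC 2016.
- [BUV14] M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
- [DK22] Y. Dagan and G. Kur. A bounded-noise mechanism for differential privacy. COLT 2022.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- [DRV10] C. Dwork, G. Rothblum, and S. Vadhan. Boosting and differential privacy. FOCS 2010.
- [FA84] G. Fredrickson and H. Andersen. Kinetic Ising model of the glass transition. Physical Review Letters, 1984.
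- [GJK21] J. Gillenwater, M. Joseph, and A. Kulesza. Differentially private quantiles. ICML 2021.
- [GJMR22] J. Gillenwater, M. Joseph, A. Muñoz Medina, and M. Ribero. A joint exponential mechanism for differentially private top-$k$. ICML 2022. arXiv:2201.12333.
- [GKM21] B. Ghazi, R. Kumar, and P. Manurangsi. On avoiding the union bound when answering multiple differentially private queries. COLT 2021.
- [KOV15] P. Kairouz, S. Oh, and P. Viswanath. The composition theorem for differential privacy. ICML 2015.
- [LMR94] F. T. Leighton, B. Maggs, and S. Rao. Packet routing and job-shop scheduling in $O(\text{congestion}+\text{dilation})$ steps. Combinatorica, 1994.
- [LSS08] T. Lee, A. Shraibman, and R. Špalek. A direct product theorem for discrepancy. CCC 2008.
- [Mir17] I. Mironov. Rényi differential privacy. CSF 2017.
- [MT07] F. McSherry and K. Talwar. Mechanism design via differential privacy. FOCS 2007.
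- [Sio58] M. Sion. On general minimax theorems. Pacific Journal of Mathematics, 1958.
- [SU16] T. Steinke and J. Ullman. Between pure and approximate differential privacy. Journal of Privacy and Confidentiality, 2016.
- [WZ24] H. Wu and H. Zhang. Faster differentially private top-$k$ selection: A joint exponential mechanism with pruning. NeurIPS 2024.

## A Proof of the Routing Lemma (Lemma 3.4)

For each walker $i$, draw independently:

- a *ghost* $g_i$, uniform on the circle $(0,n]$;
- an *offset* $a_i$, uniform on $[0,n]$;
- a fair coin $c_i\in\{0,1\}$.

The ghost lies in *cell* $\lceil g_i\rceil$, and we write $z_i(g_i)$ for $z_i(\lceil g_i\rceil)$. Let $\psi(z)=\ln\cosh(z/2)$. On $z>0$, the ratio $\psi(z)/z^2$ decreases and $\psi(z)/z$ increases. Since $\psi(1)>1/9$,
$$\min\{z^2,|z|\}\le9\psi(z),\qquad\psi(z)\le|z|/2. \tag{5}$$

### A.1 The Reference Measure

Take parameters $k'\in[k]$, $s\in[-n,n]$, and $\vartheta\in[1/4,1/2]$. Call walker $i$ *out* if $i\le k'$, $c_i=1$, and $g_i>s+a_i$. The *ideal move* sends every other walker home. It gives an out walker upper end $\lceil g_i\rceil$ and lower end $\lceil g_i-\vartheta\rceil$. No walker is out when $s\ge n$, so we identify such values with $s=n$.

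Cover the parameters by at most $2nk^3$ boxes. In each box, $k'$ is fixed, and $s$ and $\vartheta$ range over intervals of length at most $1/k$. Define
$$\mu(\sigma)=\sum_{\text{boxes}}\prod_i\Pr[\text{walker }i\text{ has symbol }\sigma_i\text{ for some parameters in the box}].$$
Within a box, a walker has at most three possible symbols, and it has only one except with probability $2/k$. Each box therefore contributes mass at most $(1+4/k)^k\le e^4$, so $|\mu|\le2e^4nk^3$. By independence,
$$\Pr[\sigma\text{ is the ideal move for some parameters}]\le\mu(\sigma). \tag{6}$$

### A.2 Choosing the Walkers and the Starting Point

For a prefix $[k']$, define
$$V=\sum_{i\le k'}\mathbb E\,\psi(z_i(g_i)),\qquad m(s)=\sum_{i\le k'}\mathbb E\big[z_i(g_i)\mathbf 1[g_i>s+a_i]\big].$$
Replacing $(g_i,a_i)$ by $(n-g_i,n-a_i)$ and using the symmetry of $z_i$ gives
$$m(s)+m(-s)=m(-n)\le0. \tag{7}$$

Choose the least $k'$ for which $\max\{V,\max_s|m(s)|\}\ge L/12$. It exists because $m(-n)\le-L/12$ when $k'=k$. One walker changes each quantity by at most $L$, so
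$$V\le2L,\qquad|m(s)|\le2L\quad\text{for all }s. \tag{8}$$
From now on, sums range over $i\le k'$.

If $V\ge L/12$, set $s^*=-n$. Otherwise, (7) provides an $s^*$ with $m(s^*)\le-L/12$. Define
$$\zeta_i=z_i(g_i)\mathbf 1[g_i>s^*+a_i],\qquad Y=\sum_i\ln\frac{1+e^{-\zeta_i}}2=\sum_i\Big(\psi(\zeta_i)-\frac{\zeta_i}2\Big).$$
In both cases $\mathbb EY\ge L/24$. The summands of $Y$ are independent, and each has absolute value at most $|\zeta_i|$. By (5) and (8), $\operatorname{Var}Y\le9LV\le18L^2$. Cantelli's inequality gives
$$\Pr[Y\ge L/48]\ge\frac1{1+18\cdot48^2}\ge p:=2\cdot10^{-5}. \tag{9}$$

### A.3 Moving the Ghosts

Call a cell *heavy* for walker $i$ if its load exceeds 1. Let $h_i=z_i(g_i)\mathbf 1[z_i(g_i)>1]$ and $h=\sum_ih_i$. By (5) and (8), $\mathbb Eh\le18L$.

Set $\Theta_0=256L/p$, and draw an independent threshold $\Theta$ uniformly from $[\Theta_0,2\Theta_0]$. Start a *clock* $s$ at $s^*$. Run the following process for $4n$ units of continuous time.

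- Ghost $i$ advances at speed 1 when $h-h_i\le\Theta$, and otherwise stands still.
- The clock advances at speed 1 when $h\le\Theta$, and otherwise stands still.

All ghosts advance whenever the clock does. While the clock is stopped, only ghosts in heavy cells can advance.

**At every fixed time, the ghosts are uniform and independent of $\Theta$, the offsets, and the coins.** To see this, fix $\Theta$. The velocity is constant on each open unit cube of the torus, and its $i$th coordinate does not depend on $g_i$.

For almost every starting point, ghosts cross cell boundaries one at a time and finitely often. Suppose ghost $i$ crosses and the velocity changes from $v$ to $v'$. Then $v_i=v_i'=1$. The crossing contributes the matrix $I+(v'-v)e_i^\top$ to the Jacobian, and this matrix has determinant 1. The process can also be run backward uniquely. It is therefore injective and preserves volume, which proves the claim.

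We next bound four failure probabilities.

1. Initially $h>\Theta_0$ with probability at most $18L/\Theta_0$.
2. The clock is stopped for expected time at most $4n\cdot18L/\Theta_0$. So it is stopped for more than $2n$ with probability at most $36L/\Theta_0$.
3. Ghost $i$ gains on the clock only when $h-h_i\le\Theta<h$. At a fixed time, given the ghosts, this has probability at most $h_i/\Theta_0$. The total gains $\xi_i$ therefore satisfy $\mathbb E\sum_i\xi_i\le4n\cdot18L/\Theta_0$. Modulo $n$, the quantity $g_i-s$ sweeps an arc of length $\xi_i$ that is independent of $a_i$. So the probability that some ghost ever has $g_i\equiv s+a_i\pmod n$ is at most $72L/\Theta_0$.
4. Initially $\sum_i\psi(\zeta_i)>\Theta_0$ with probability at most $2L/\Theta_0$.

These bounds sum to $p/2$. Let $\mathcal E$ be the event that none of these failures occurs and $Y\ge L/48$, where $Y$ and the $\zeta_i$ refer to time 0. By (9), $\Pr[\mathcal E]\ge p/2$. The event $\mathcal E$ does not depend on the coins.

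The value of $h$ changes only when some ghost crosses a boundary, and then $h-h_i\le\Theta$. So on $\mathcal E$ we have, at all times,
$$h\le2\Theta_0+L. \tag{10}$$

### A.4 Constructing the Route

Assume $\mathcal E$. Observe the process at the times $0,\frac14,\frac12,\dots,4n$. At each observation, use the current ghosts and clock to decide which walkers are out. Define two moves, both with upper end $\lceil g_i\rceil$ for each out walker.

- The *incoming* move has lower end $\lceil g_i-\frac12\rceil$.
- The *outgoing* move has lower end $\lceil g_i+\Delta_i-\frac12\rceil$. Here $\Delta_i\in[0,\frac14]$ is the distance ghost $i$ travels before the next observation.

Each outgoing move has the same lower end as the next incoming move. Indeed, since failure 3 does not occur, a walker's status can change only when its ghost wraps past $n$. In that case its coordinate in both lower ends is $0$ modulo $n$, whatever its status.

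Let $\sigma^0$ be the incoming move at time 0, and then alternate outgoing and incoming moves. At the last observation $s\ge n$, so every walker is home. This is a route with $32n$ steps.

We now compare its moves with ideal ones. Incoming moves are ideal with $\vartheta=\frac12$. For an outgoing move, let $\Delta$ be the advance of the clock before the next observation, and take $\vartheta=\frac12-\Delta$.

Consider an out walker whose cell is not heavy. If its ghost stays in the cell, then $\Delta_i=\Delta$. If the ghost leaves, it began in the top quarter of the cell, and both the actual and the ideal symbol have $j_i=0$. In either case the two symbols agree.

A walker in a heavy cell has $\Delta_i\ge\Delta$. Its symbols can therefore differ only by having actual $j_i=0$ and ideal $j_i=1$. Its ghost then lies in the lower half of its cell. Adding $\frac12$ to $g_i$ keeps the walker out and in the same cell, and makes its ideal symbol equal to the actual one.

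By (10), a given move $\sigma$ that occurs on $\mathcal E$ has at most $2\Theta_0+L$ walkers in heavy cells. Shifting a fixed set of ghosts preserves their distribution. A union bound over the shifted set, together with (6), gives
$$\Pr[\mathcal E,\ \sigma^0=\sigma]\le\mu(\sigma),\qquad\Pr[\mathcal E,\ \sigma^l=\sigma]\le2^{2\Theta_0+L}\mu(\sigma). \tag{11}$$

### A.5 Bounding the Remaining Load

Let $\bar z=z\,\mathbf 1[z\le1]$. The *light load* at an observation is the sum of $\bar z_i(g_i)$ over the out walkers. By (5), $e^{\bar z}\le1+z+9\psi(z)$ for every real $z$.

Fix an observation time and an interval of clock values of length $1/k$, with left endpoint $s$. A walker's status varies over this interval with probability at most $1/k$, and $e^{\bar z}\le e$. The ghosts are uniform, so independence and (8) give
$$\mathbb E\sup_{\text{clock in the interval}}e^{\text{light load}}\le\exp\Big(\frac{m(s)+9V}2+e\Big)\le e^{10L+3}.$$

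Let $\mathcal B$ be the event that the light load exceeds $K_1L$ at some observation. There are $16n+1$ observations and $2nk$ intervals. Since $L\ge\ln(kn)$ and $\Theta_0=O(L)$, Markov's inequality and a union bound show that, for a large absolute constant $K_1$,
$$\Pr[\mathcal B]\le(p/16)\,e^{-2\Theta_0}. \tag{12}$$

### A.6 Weighting the Routes

Let $\omega=\exp(-\sum_ic_i\zeta_i-Y)$. On $\mathcal E$ this equals $e^{-z(\sigma^0)-Y}$. Averaging over the coins alone,
$$\mathbb E_c\,\omega=1,\qquad\mathbb E_c\,\omega^2=\prod_i\big(1+\tanh^2(\zeta_i/2)\big)\le e^{2\sum_i\psi(\zeta_i)}.$$
On $\mathcal E$ the second moment is at most $e^{2\Theta_0}$, so $\mathbb E_c[\omega;\ \omega\le2e^{2\Theta_0}]\ge1/2$.

Let $\mathcal R$ be the law of the route, weighted by $\omega$ and restricted to $(\mathcal E\setminus\mathcal B)\cap\{\omega\le2e^{2\Theta_0}\}$. By (12), its mass is at least $p/4-p/8=p/8$.

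On this event $\omega\le e^{-L/48}e^{-z(\sigma^0)}$, so (11) gives the first bound of the lemma. For $l\ge1$, (11) gives $\mathcal R[\sigma^l=\sigma]\le e^{O(L)}\mu(\sigma)$. By (10) and the exclusion of $\mathcal B$, every move that occurs has $z(\sigma)\le K_1L+2\Theta_0+L=O(L)$. This gives the second bound. ∎

## B Proof of the Guarantee for Independent Mechanisms (Theorem 4.1)

**The mechanism.** Fix one task and an optimal tower of cost $\beta\le\Lambda/2$. Put
$$v=\max\{1,\Lambda/k\},\qquad\lambda=\frac{r}{3\log_2(1+\Lambda/v)}\in[1,r].$$
Define $w_t=e^{-\phi_t}$, where $\phi_t=0$ for $t\le\lceil r/2\rceil$ and $\phi_t+v=(1+1/\lambda)(\phi_{t-1}+v)$ afterward. Since $(1+1/\lambda)^\lambda\ge2$ and $\lfloor r/2\rfloor\ge r/3$,
$$w_r\le\gamma,\qquad w_{t-1}^{\lambda+1}w_t^{-\lambda}\le e^v. \tag{13}$$
Let $G(x)=\sum_{t=0}^rw_tF_t(x)$, $Z(x)=|G(x)|$, and $M(x)=G(x)/Z(x)$. Property 1 is immediate.

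**The normalizer.** Let $u_t=\ln(1/|F_t(x)|)$. The tower condition with $y=x$ and subadditivity give $(|F_{t-1}(x)|-\gamma)_+^{r+1}\le(1+\gamma)|F_t(x)|^{r}$. As long as $|F_{t-1}(x)|\ge2r\gamma$, this implies $u_t+3\le(1+1/r)(u_{t-1}+3)$.

By induction, $u_t\le1.65\beta+5$ for $t\le r/2$. The side condition persists because $\beta\le\Lambda/2$. Hence
$$Z(x)=\Omega(re^{-1.65\beta}). \tag{14}$$

**A nonnegative divergence.** For scalars $a,b\ge0$, let
$$\Phi_\lambda(a,b)=a^{\lambda+1}b^{-\lambda}-b-(\lambda+1)(a-b)\ge0.$$
For $|u|\le1/\lambda$, the second derivative of $(1+u)^{\lambda+1}$ lies in $[\lambda^2/e,2e\lambda^2]$. Together with convexity, this gives the following bounds for every order $\lambda\ge1$:
$$\lambda|a-b|=O\big(\sqrt{b\Phi_\lambda}+\Phi_\lambda\big),\qquad a^{\lambda+1}b^{-\lambda}=O(b+\Phi_\lambda), \tag{15}$$
$$\Phi_\lambda=O\big(\lambda^2(a-b)^2/b\big)\quad\text{if }\lambda|a-b|\le b. \tag{16}$$

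Fix $y\sim x$, and write $Q_t=F_t(x)$. Let $P_t\le F_{t-1}(y)$ and $R_t\le Q_{t-1}$ be the vectors that Definition 3.1 provides for the pairs $(y,x)$ and $(x,x)$. With $d_t(x)=1-|F_t(x)|$, that definition gives
$$0\le\sum_o\Phi_r(P_t(o),Q_t(o))\le(r+2)\gamma+(r+1)d_{t-1}(y)-r\,d_t(x). \tag{17}$$

Let $\hat\beta=\min\{\beta,1\}+r\gamma$. The case $y=x$ of (17) gives $d_t\le(1+1/r)d_{t-1}+3\gamma$, so $d_t=O(\hat\beta)$ for all $t$. Summing (17) over $t$ and over both orders of the pair makes the terms with coefficient $r$ telescope. The total is $O(r\hat\beta)$.

For each output $o$, which we suppress from the notation, define
$$S=\sum_{t=1}^rQ_t,\qquad E=r\gamma Q_r+\sum_{t=1}^r\big(\Phi_r(P_t,Q_t)+\Phi_r(R_t,Q_t)+r(Q_{t-1}-R_t)\big).$$
Then $\sum_oS\le r$ and $\sum_oE=O(r\hat\beta)$.

**Comparing neighbors.** Let $P=\sum_{t=1}^rw_{t-1}P_t$ and $Q=G(x)$. Then $P\le G(y)$, and by (13) and (14),
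$$|G(y)-P|\le(r+1)\gamma\le\gamma^{1/6}Z(y). \tag{18}$$
At each output, $P-Q=\sum_tw_{t-1}(P_t-Q_{t-1})-w_rQ_r$. By (15) and the Cauchy–Schwarz inequality,
$$r\,|P(o)-Q(o)|+r\sum_{t=1}^r|Q_{t-1}(o)-Q_t(o)|=O\big(\sqrt{SE}+E\big). \tag{19}$$
Summing over outputs gives $\|G(y)-G(x)\|_1=O(\hat\beta^{1/2})$. With (14), this proves property 3.

We claim that $\Phi_\lambda(P(o),Q(o))=O(e^vE)$ at every output. Let $c_0$ be a small constant.

- Suppose $E\le c_0S$. By (19), every $Q_t(o)$ is at least $S/(2r)$, so $Q(o)\ge S/4$. Then (16) and (19) give $\Phi_\lambda=O(E)$.
- Suppose $E>c_0S$. Subadditivity, (13), and (15) give
$$P(o)^{\lambda+1}Q(o)^{-\lambda}\le e^v\sum_tP_t^{\lambda+1}Q_t^{-\lambda}\le e^v\sum_t\big(Q_t+P_t^{r+1}Q_t^{-r}\big)=O(e^vE).$$
By (19), the linear term of $\Phi_\lambda$ is $O(E)$.

This proves the claim. Therefore $\Delta:=\sum_o\Phi_\lambda(P(o),Q(o))=O(e^vr\hat\beta)$.

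**Normalizing and composing.** By (15), $|P|^{\lambda+1}|Q|^{-\lambda}\le\mathsf M_\lambda(P,Q)=O(e^vr)$. Exchanging $x$ and $y$ and using (18) gives $Z(x)^{\lambda+1}Z(y)^{-\lambda}=O(e^vr)$.

Bernoulli's inequality gives $\mathsf M_\lambda(P,Q)\le|P|^{\lambda+1}|Q|^{-\lambda}+\Delta$. Combining these bounds with (14),
$$\mathsf M_\lambda\big(P/Z(y),M(x)\big)\le1+\Delta\frac{Z(x)^\lambda}{Z(y)^{\lambda+1}}\le1+O\big(e^{2v+4\beta}\hat\beta\big).$$
The logarithm of the right side is $O(\beta+r\gamma)$ when $v=1$, and $O(\beta+\Lambda/k)$ otherwise. In both cases these logarithms sum to $O(\Lambda)$ over the $k$ tasks. Lemma 2.4 now gives $(O(\Lambda/\lambda),\,k\gamma^{1/6}+\gamma)$-DP. Since $\Lambda/\lambda=O(\varepsilon\log\min\{k,\Lambda\})$, property 2 follows. ∎

## C Proof of the Separation (Theorem 4.3)

**The tasks.** Set
$$\Gamma=\kappa\ln(1/\delta),\qquad q=\min\{k,\lfloor\Gamma/4\rfloor\},\qquad n=\lfloor\ln(1/\delta)/(\kappa\varepsilon)\rfloor+1,$$
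and take an integer $d>e^\Gamma$. For large $C_\kappa$, we have $2\le q\le n$ and $4n\le e^{\Gamma/4}$.

In each of the first $q$ tasks, a dataset consists of $t\le n$ copies of one item $w\in[d]$. Neighbors differ by adding or removing at most one copy. The output is an item $o$, and the loss is the top-1 error $t\cdot\mathbf 1[o\ne w]$. The remaining tasks have zero loss.

**A joint mechanism.** Draw $\xi\in\mathbb R^q$ with density proportional to $e^{-\varepsilon\|\xi\|_\infty}$, as in [SU16]. Its norm has a Gamma distribution, so $\Pr[\|\xi\|_\infty>R]\le2^qe^{-\varepsilon R/2}$. This is at most $\delta/4$ for $R=2(q+\ln(4/\delta))/\varepsilon$.

For task $i$, output $w_i$ if $t_i\ge1$ and $t_i+\xi_i>R$. Otherwise output item 1. The error is at most $2R$ whenever $\|\xi\|_\infty\le R$.

Given neighboring inputs, fix items $w_i$ consistent with both. Without the test $t_i\ge1$, the output is a fixed function of the $\varepsilon$-DP vector $t+\xi$. The test matters with probability at most $\delta/4$. So the mechanism is $(\varepsilon,(1+e^\varepsilon)\delta/4)$-DP, which proves part 1.

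**Independent mechanisms.** For each $i\le q$, choose an item $w_i$ that $M_i$ outputs on the empty dataset with probability below $e^{-\Gamma}$. Let $p_i(t)$ be the probability that $M_i$ outputs $w_i$ on $t$ copies of it. Accuracy forces $p_i(n)\ge1/2$. For $\ln2\le z\le\Gamma$, let $t_i(z)\in[n]$ be the least $t$ with $p_i(t)\ge e^{-z}$.

Consider the integers $a\ge0$ with $4^a\le q/2$. There are $J=\Omega(\log q)$ of them. Put $z_a=\Gamma/4^{a+1}\ge2$. For each $i$, the nonnegative differences $t_i(z_a)-t_i(4z_a)$ sum over $a$ to at most $n$. So for some $a$, at least half of the $q$ tasks have difference at most $2n/J$. Choose $4^a$ of these tasks.

Let $\mathcal A$ be the event that every chosen task outputs its $w_i$. Keep the other datasets fixed. By independence:

- with sizes $t_i(z_a)$, the event $\mathcal A$ has probability at least $e^{-\Gamma/4}$;
- with sizes $t_i(4z_a)-1$, it has probability below $e^{-\Gamma}$.

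These inputs are at distance $D\le3n/J$ in the product. Since $\delta^\kappa=e^{-\Gamma}$, group privacy gives
$$e^{-\Gamma/4}\le e^{\varepsilon'D}(1+D)\,e^{-\Gamma}.$$
Because $1+D\le4n\le e^{\Gamma/4}$, we conclude that $\varepsilon'\ge\Gamma J/(6n)=\Omega_\kappa(\varepsilon\log q)$. This proves part 2. ∎
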